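# HOW MANY LINEAR PROGRAMS A SEQUENTIAL SCHEME FOR THE NUCLEOLUS NEEDS

Claude

*Autonomous unpublished manuscript*

Potters, Reijnierse and Ansing find the nucleolus of an $n$-person game with at most $n-1$ linear programs, each with about $2^n$ rows and one variable besides the payoffs. We consider all schemes in which each program has one such variable, has a right-hand side that is affine in the game, keeps the nucleolus optimal, and is chosen according to the rows that were tight throughout the earlier optimal sets. In this class, the number of rows needed to finish with $k\le n-1$ programs is $2^{r(n-O(\log n))}$, where $r=\lceil (n-1)/k\rceil$. In particular, saving even one program takes $4^n$ rows, up to a polynomial factor.

*Key words.* TU-game, nucleolus, sequential linear programming, lower bound.

## 1. Introduction

The nucleolus of Schmeidler (1969) is a lexicographic minimum, and it is usually computed by a sequence of linear programs. Some methods use many programs of moderate size and others use one very large program. This paper determines, for a wide class of methods, the rate at which size can be exchanged for number.

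The method of Kopelowitz (1967) can require exponentially many programs, each with about $2^n$ rows. Kohlberg (1972) needs a single program in the payoffs and one more variable, but it has $(2^n)!$ rows. Owen (1974) and Puerto and Perea (2013) obtain single programs with $O(4^n)$ rows by admitting exponentially many variables. Granot, Granot and Zhu (1998) formalize the sequential process and relate its complexity to the size of a collection of coalitions that determines the nucleolus. Solymosi (1993) and Potters, Reijnierse and Ansing (1996) use at most $n-1$ programs. The latter join them into one *prolonged* simplex algorithm, in which each program has about $2^n$ rows and introduces one new variable. We know of no lower bound showing that $n-1$ programs of this shape are necessary.

We prove such a bound for the *schemes* defined in §2. A scheme may use arbitrary real coefficients, and one row may combine the values of any number of coalitions. There are three restrictions. The game enters a program through an affine right-hand side. The nucleolus is among the optimal payoff vectors of every program solved. The choice of the next program depends only on which rows were tight in all optimal solutions of the earlier programs and, if these are admitted, on linear sign tests.

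Let $m(n,k)$ be the least number of rows per program that allows a scheme without tests, with one new variable per program, to finish within $k$ programs. For $n\ge33$ and $1\le k\le n-1$ we show that

$$
\left(\frac{2^{n-11}}{n^4}\right)^{r}\le m(n,k)\le 2^{rn}+3n,
\qquad r=\left\lceil\frac{n-1}{k}\right\rceil. \tag{1}
$$

Hence, within this class, the number $n-1$ of Potters et al. cannot be lowered to $n-2$ before the number of rows is nearly squared. At $4^n+3n$ rows it can be halved. At the other end of the range, the $(2^n)!$ rows of Kohlberg can be replaced by at most $2^{n^2}$, and this exponent is optimal up to $O(n\log n)$. The lower bound uses only superadditive games with a nonempty core. We prove it in a form that also allows tests and several new variables.

Section 2 contains the definitions. In §3 we construct the schemes that give the upper bound. The lower bound, which is the main result, is proved in §4. Section 5 works out a 3-person game, and §6 discusses the role of the assumptions.

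## 2. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. As in Potters et al. (1996), a *game* is a zero-normalized TU-game $v$ with $v(N)>0$ and $v(S)\ge0$ for all $S$. We write $e_S$ for the indicator vector of $S$ and $x(S)=\sum_{i\in S}x_i$. An *imputation* is a vector $x\in\mathbb R^N_+$ with $x(N)=v(N)$, and $E_S(x)=v(S)-x(S)$ is the *excess* of $S$. Let $\theta(x)$ list all excesses in weakly decreasing order. The *nucleolus* $\mathrm{Nu}(v)$ is the unique imputation for which $\theta$ is lexicographically minimal (Schmeidler 1969).

**LEMMA 1.** *Let $x,x'$ be imputations and let $E_S(x')>E_S(x)$. Suppose that $E_T(x')=E_T(x)$ for every $T$ with $E_T(x)>E_S(x)$. Then $\theta(x)\prec_{\rm lex}\theta(x')$.*

PROOF. Suppose there are $j$ such coalitions $T$. Their excesses form the first $j$ coordinates of $\theta(x)$, and the next coordinate is $E_S(x)$. These $j$ values occur again at $x'$, together with another value above $E_S(x)$. So each of the first $j$ coordinates is at least as large at $x'$ as at $x$, and coordinate $j+1$ is larger. □

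A *program with $m$ rows and $s$ new variables* has the form

$$
\text{minimize } cx+du\quad\text{subject to}\quad Ax+Bu\ge f(v),\qquad x\in\mathbb R^N,\ u\in\mathbb R^s. \tag{2}
$$

Here $A,B,c,d$ are real and do not depend on $v$, and $f$ is an affine map into $\mathbb R^m$. A sign restriction counts as one row and an equation as two. Slack variables do not appear in this form and are not counted.

The *outcome* of (2) at $v$ is the set of rows that hold with equality in every optimal solution. A *test* is an affine function of $v$, and its outcome is its sign.

**DEFINITION.** A *scheme* is a finite rooted tree. Every inner node carries a program or a test, and its branches correspond to outcomes. Every leaf carries an affine map from games to $\mathbb R^N$. A game $v$ determines a path from the root, its *run*, whose inner nodes are called *steps*. For every game $v$ we require:

(a) Each program in the run has an optimal solution $(x,u)$ with $x=\mathrm{Nu}(v)$.

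(b) The map at the leaf of the run sends $v$ to $\mathrm{Nu}(v)$.

Two standard facts show how much an outcome reveals.

First, the rows in the outcome, read as equations, define the affine hull of the optimal set. The outcome therefore tells which sums $x(S)$ are constant on that set. It also expresses these constants and the optimal value as affine functions of $v$. They can be used in later right-hand sides and tests. In particular, a program with a unique optimal payoff vector supplies the map in (b).

Second, a row belongs to the outcome if and only if it has a positive multiplier in some optimal dual solution. This is strict complementarity (Goldman and Tucker 1956). The optimal dual solutions are the feasible ones supported on the outcome. Thus knowing the outcome is equivalent to knowing all optimal dual solutions.

The methods of Kopelowitz and Kohlberg are schemes with $s=1$ and no tests. The algorithm of Potters et al. builds its next program from the optimal dual solution in its final tableau. Its analysis allows any optimal tableau, so ties between dual solutions can be settled by a fixed rule. The algorithm is then a scheme with $s=1$, no tests and at most $2^n+3n$ rows per program.

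## 3. Merging $r$ programs into one

Kohlberg (1972) puts rapidly decreasing weights on the excesses and writes one row for each ordering of all coalitions. We keep his idea of weights, but use only short sequences of linearly independent coalitions.

**THEOREM 1.** *For $1\le r\le n-1$ there is a scheme without tests that solves at most $\lceil (n-1)/r\rceil$ programs, each with one new variable and at most $2^{rn}+3n$ rows.*

Write $\nu=\mathrm{Nu}(v)$. The scheme maintains a collection $\mathcal B\ni N$ with linearly independent indicator vectors. For $T\in\mathcal B$, the number $\nu(T)$ is known as an affine function of $v$. Initially $\mathcal B=\{N\}$.

Suppose that $|\mathcal B|<n$, and put $p=\min\{r,n-|\mathcal B|\}$. Call a sequence $(S_1,\dots,S_p)$ *free* if its $p$ indicator vectors, together with those of $\mathcal B$, are linearly independent. Let $\omega=(n+2)!$ and $w_i=\omega^{p-i}$. The next program is

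$$
\begin{aligned}
&\text{minimize } t\text{ subject to}\\
&x\ge0,\qquad x(T)=\nu(T)\quad(T\in\mathcal B),\\
&t\ge\sum_{i=1}^p w_iE_{S_i}(x)\qquad((S_1,\dots,S_p)\text{ free}).
\end{aligned} \tag{3}
$$

Let $\Phi(x)$ be the largest of the sums in the last line.

The following lemma is a quantitative form of the balancedness argument of Kohlberg (1971).

**LEMMA 2.** *Let $\mathcal C\ni N$ consist of fewer than $n$ coalitions, and let $W$ be the span of their indicator vectors. Let $\mathcal A$ be the set of coalitions that maximize $E_S(\nu)$ subject to $e_S\notin W$. If $x$ is an imputation and $z=x-\nu$, then*

$$
\min_{S\in\mathcal A}z(S)\le n\cdot n!\,\max_{T\in\mathcal C}|z(T)|.
$$

PROOF. Let $Z=\{j\mid \nu_j=0\}$. We first show that no vector $z'$ orthogonal to $W$ satisfies $z'_j\ge0$ for all $j\in Z$ and $z'(S)>0$ for all $S\in\mathcal A$.

Otherwise $x'=\nu+\delta z'$ is an imputation for small $\delta>0$. Let $S$ maximize $E_S(x')$ subject to $e_S\notin W$. For small $\delta$ we have $S\in\mathcal A$, so $E_S(\nu)>E_S(x')$. Every coalition with a larger excess at $x'$ has its indicator vector in $W$, and hence has the same excess at $\nu$. Lemma 1 gives $\theta(x')\prec_{\rm lex}\theta(\nu)$, a contradiction.

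By Farkas' lemma, there are $\lambda\ge0$, $\mu\ge0$ and $\gamma$ with

$$
\sum_{S\in\mathcal A}\lambda_Se_S+\sum_{j\in Z}\mu_je_{\{j\}}=\sum_{T\in\mathcal C}\gamma_Te_T,
\qquad \sum_{S\in\mathcal A}\lambda_S=1.
$$

These $n+1$ equations have coefficients $0,\pm1$, and in standard form their right-hand side is a unit vector. By Cramer's rule a basic solution has $|\gamma_T|\le n!$. Since $z_j\ge0$ for $j\in Z$,

$$
\min_{S\in\mathcal A}z(S)\le\sum_{S}\lambda_Sz(S)\le\sum_T\gamma_Tz(T)\le n\cdot n!\,\max_{T}|z(T)|. \qquad\square
$$

**LEMMA 3.** *The nucleolus is an optimal payoff vector of (3). Moreover, there is a free sequence $(S_1,\dots,S_p)$ such that every optimal $x$ satisfies $x(S_i)=\nu(S_i)$ for all $i$.*

PROOF. Let $x$ be feasible and put $z=x-\nu$. We choose $S_1,\dots,S_p$ successively. At stage $i$, take $\mathcal C=\mathcal B\cup\{S_1,\dots,S_{i-1}\}$ in Lemma 2, and let $S_i$ minimize $z(S)$ over the corresponding set $\mathcal A$. The resulting sequence is free.

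It attains $\Phi(\nu)$, by the usual argument for the greedy algorithm (Edmonds 1971). Indeed, let $(T_1,\dots,T_p)$ attain $\Phi(\nu)$. Since the weights decrease, we may assume that its excesses at $\nu$ are weakly decreasing. At least one of $e_{T_1},\dots,e_{T_i}$ lies outside the span $W$ of stage $i$. Hence $E_{S_i}(\nu)\ge E_{T_i}(\nu)$ for every $i$.

With $\delta_i=-w_iz(S_i)$, it follows that

$$
\Phi(x)\ge\Phi(\nu)+\sum_{i=1}^p\delta_i .
$$

Put $M=\max_i|\delta_i|$. We have $z(T)=0$ for $T\in\mathcal B$, and $w_i|z(S_j)|\le M/\omega$ for $j<i$. Lemma 2 therefore gives

$$
\delta_i\ge-\frac{n\cdot n!}{\omega}M\ge-\frac Mn .
$$

If $M>0$, some $\delta_i$ equals $M$, and $\sum_i\delta_i\ge M-(p-1)M/n>0$. So $\Phi(x)\ge\Phi(\nu)$, and equality requires $M=0$.

Thus $\nu$ is optimal, and every optimal $x$ lies in one of the linear varieties $\{x\mid x(S_i)=\nu(S_i),\ i\le p\}$ given by the free sequences. A convex set covered by finitely many linear varieties is contained in one of them. □

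PROOF OF THEOREM 1. Program (3) has at most $2^{rn}+3n$ rows, and it satisfies (a) by Lemma 3. Its outcome identifies the coalitions whose payoff is constant on the optimal set and gives their payoffs as affine functions of $v$. By Lemma 3 these coalitions include a free sequence. We add the first such sequence, in some fixed order, to $\mathcal B$. After $\lceil(n-1)/r\rceil$ programs we have $|\mathcal B|=n$. The equations $x(T)=\nu(T)$, $T\in\mathcal B$, then provide the affine map in (b). □

## 4. Limits on the performance of a scheme

In §3 a program with about $2^{rn}$ rows settled $r$ dimensions. We now show that this is the best possible rate, and that rows left over in one program do not help the next.

**THEOREM 2.** *Consider a scheme whose runs have at most $q$ steps, where $q\ge n$, and suppose that*

$$
Q:=\frac{2^{n-11}}{n^2q^2}>2 .
$$

*Define the capacity of a program with $m$ rows and $s$ new variables to be $\lfloor s\log m/\log Q\rfloor$. Then there is a superadditive game with a nonempty core in whose run the capacities of the programs add up to at least $n-1$.*

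The rounding in the capacity is the delicate point. Counting outcomes would leave open that a program with $2^{1.9n}$ rows does the work of $1.9$ ordinary programs. We exclude this by convexity.

We use games whose nucleolus is determined by $n-1$ hidden pairs of complementary coalitions (Claims 1 and 2). A program cuts the parameter space of these games into at most $m^s$ convex cells (Claim 3). A convex cell that is not too small can single out only a short list of coalitions (Claim 4). Finally we show that, for some game, no step adds more hidden coalitions to this list than its capacity.

The hypothesis implies $n\ge33$, which we assume throughout this section.

*The games.* Let

$$
\mathcal L=\{S\subseteq N\setminus\{n\}\mid 2\le|S|\le n-2\},\qquad L=|\mathcal L|=2^{n-1}-n-1\ge 3\cdot2^{n-3}.
$$

A *base* is a set of $n-1$ members of $\mathcal L$ with linearly independent indicator vectors. For $b\in\mathbb R^{\mathcal L}$ and a base $\mathcal B$, let $z^{\mathcal B}$ be the unique solution of

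$$
z(N)=0,\qquad z(S)=b_S\quad(S\in\mathcal B).
$$

Fix $b$ such that $z^{\mathcal B}(T)\ne b_T$ for every base $\mathcal B$ and every $T\in\mathcal L\setminus\mathcal B$. This excludes only finitely many hyperplanes. Different bases now have different vectors $z^{\mathcal B}$.

For $a\in(0,1)^{\mathcal L}$ and $\varepsilon>0$, define $v=v_{a,\varepsilon}$ by $v(\emptyset)=0$, $v(N)=n$, $v(S)=|S|-1$ if $|S|\in\{1,n-1\}$, and

$$
v(S)=|S|-\frac{3+a_S}{5}+\varepsilon b_S,\qquad
v(N\setminus S)=|N\setminus S|-\frac{3+a_S}{5}-\varepsilon b_S\qquad(S\in\mathcal L).
$$

The phrase *for small $\varepsilon$* means for all positive $\varepsilon$ below a bound that may depend on $a$. For small $\varepsilon$, every proper nonempty coalition satisfies $|S|-1\le v(S)\le|S|-\frac12$. So $v$ is a game in the sense of §2, it is superadditive, and its core contains $e_N$.

Call $a$ *generic* if its coordinates are distinct. For generic $a$, scan $\mathcal L$ in order of increasing $a_S$. Keep $S$ whenever $e_S$ is outside the span of the vectors already kept. Let $\mathcal B(a)$ be the collection kept. Put

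$$
\tau=32n/2^n,
$$

and call $S$ *low* if $a_S\le\tau$.

**CLAIM 1.** *The collection $\mathcal B(a)$ is a base. If $a$ is uniformly distributed, all its members are low with probability at least $3/4$.*

PROOF. While fewer than $n-1$ coalitions have been kept, their span lies in a hyperplane of $\mathbb R^{N\setminus\{n\}}$. Such a hyperplane contains at most $2^{n-2}$ indicator vectors. Hence at least $L-2^{n-2}\ge L/3$ members of $\mathcal L$ are outside the span, and none of these has been scanned yet. This proves the first assertion.

The scanning order is uniformly random, so the next coalition is kept with conditional probability at least $1/3$. The expected number of coalitions scanned until the base is complete is therefore at most $3n$. The $j$th smallest coordinate of $a$ has mean $j/(L+1)$ and is independent of the scanning order. Thus $\max_{S\in\mathcal B(a)}a_S$ has mean at most $3n/L\le\tau/4$. Apply Markov's inequality. □

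**CLAIM 2.** *For generic $a$ and small $\varepsilon$, we have $\mathrm{Nu}(v_{a,\varepsilon})=e_N+\varepsilon z^{\mathcal B(a)}$.*

PROOF. For small $\varepsilon$, the point $x=e_N+\varepsilon z^{\mathcal B(a)}$ is an imputation. Let $x'$ be another imputation, and let $S$ be the first member of $\mathcal B(a)$ in the scanning order with $x'(S)\ne x(S)$. At $x$, both $S$ and $N\setminus S$ have excess $-(3+a_S)/5$. One of them has a larger excess at $x'$.

For small $\varepsilon$, a proper nonempty coalition whose excess at $x$ exceeds $-(3+a_S)/5$ is of the form $U$ or $N\setminus U$, with $U\in\mathcal L$ and $a_U<a_S$. The vector $e_U$ is spanned by the vectors kept before $S$, so $x'(U)=x(U)$. Lemma 1 gives $\theta(x)\prec_{\rm lex}\theta(x')$. □

*The cells.* A *cell* is a nonempty open convex subset of $(0,1)^{\mathcal L}$. A cell $C$ *reaches* a node of the scheme if, for every generic $a\in C$, the run of $v_{a,\varepsilon}$ passes through that node for small $\varepsilon$.

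The next claim is where condition (a) is used. It makes the number of cells depend on $s$ and not on the total number $n+s$ of variables.

**CLAIM 3.** *Suppose that $C$ reaches a program with $m$ rows and $s$ new variables. Then, up to a null set, $C$ is a disjoint union of at most $m^s$ cells, each of which reaches a child of that node. For a test, the same holds with at most two cells.*

PROOF. Substitute $x=e_N+z$ in (2). Apart from a constant in the objective, the program for $v_{a,\varepsilon}$ becomes

$$
\text{minimize }cz+du\quad\text{subject to}\quad Az+Bu\ge h(a)+\varepsilon h', \tag{4}
$$

where $h$ is affine and $h'$ is a fixed vector. Let

$$
D=\{y\ge0\mid yA=c,\ yB=d\},\qquad D'=\{y\ge0\mid yB=d\}.
$$

The dual feasible set $D$ is nonempty by (a), and $D\subseteq D'$. Both sets have vertices, and $D'$ has at most $\binom{m}{\operatorname{rank}B}\le m^s$ of them.

Consider the distinct affine functions $a\mapsto yh(a)$ given by the vertices of $D'$. For each of them, take the part of $C$ where it is strictly larger than all the others. The nonempty parts are at most $m^s$ disjoint cells, and they cover $C$ up to a null set. Let $R$ be one of them, with affine function $g$. We show that $R$ reaches a child.

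Fix a generic $a\in R$. Let $\alpha_\varepsilon$ be the maximum of $y(h(a)+\varepsilon h')$ over the vertices of $D$. This is a continuous function of $\varepsilon$. By (a), Claim 2 and duality, for small $\varepsilon$ program (4) has value $\alpha_\varepsilon$, attained with $z=\varepsilon z^{\mathcal B(a)}$.

The triples $(\varepsilon,z,\alpha)$ for which some $u$ satisfies the constraints of (4) and $cz+du\le\alpha$ form a projection of a polyhedron, hence a closed set. This set therefore contains $(0,0,\alpha_0)$. So there is a $u$ with $Bu\ge h(a)$ and $du\le\alpha_0$, and

$$
yh(a)\le yBu=du\le\alpha_0\qquad(y\in D').
$$

The value $\alpha_0$ is attained in $D$. Hence the maxima of $yh(a)$ over $D$ and over $D'$ are both $\alpha_0$. The latter is attained at a vertex of $D'$, and we obtain

$$
\max_{y\in D}yh(a)=g(a)\qquad\text{for all generic }a\in R. \tag{5}
$$

By (5) and continuity, for every $y\in D$ the affine function $g-yh$ is nonnegative on the open set $R$. If it vanishes at one point of $R$, it vanishes identically. So the maximizers in (5) form one face $F$ of $D$, the same for all generic $a\in R$.

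Now compare the values of $y(h(a)+\varepsilon h')$ on the finitely many vertices and extreme rays of $D$. For small $\varepsilon$, the optimal vertices are those that maximize $yh'$ among the vertices of $F$. The extreme rays with value zero are the extreme rays of $F$ with $yh'=0$. These vertices and rays generate the optimal dual set, and they do not depend on $a$. By strict complementarity, the outcome does not depend on $a$ either.

A test has the form $h(a)+\varepsilon h'$ with $h$ real-valued and affine. If $h$ is not constant, split $C$ by the hyperplane $h=0$. Otherwise leave $C$ whole. □

Starting with the open cube at the root, Claim 3 produces a tree of cells of depth at most $q$. Every path from its root to a leaf follows the run of some superadditive game $v_{a,\varepsilon}$ with a nonempty core.

The map at a leaf of the scheme sends $v_{a,\varepsilon}$ to $\psi(a)+\varepsilon\psi'$, with $\psi'$ fixed. By (b) and Claim 2, we have $z^{\mathcal B(a)}=\psi'$ for every generic $a$ in a cell reaching that leaf. Therefore

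$$
\mathcal B(a)\text{ is the same for all generic points of a leaf cell.} \tag{6}
$$

*The lists.* The next claim resembles the removal of coordinates of low min-entropy in Göös et al. (2016). Here convexity allows us to do it without conditioning on the removed coordinates.

**CLAIM 4.** *For every cell $C$ there is a list $\mathcal K(C)\subseteq\mathcal L$ with $|\mathcal K(C)|\le\ln(1/\operatorname{vol}C)$ such that, for every nonempty $\mathcal J\subseteq\mathcal L\setminus\mathcal K(C)$,*

$$
\operatorname{vol}\{a\in C\mid\text{all members of }\mathcal J\text{ are low}\}\le(8\tau)^{|\mathcal J|}\operatorname{vol}C .
$$

PROOF. Let $X$ be uniformly distributed on $C$. Each marginal $X_{\mathcal J}$ has a bounded density $\varphi_{\mathcal J}$, which is log-concave because marginals of log-concave densities are log-concave (Prékopa 1973). Write $H=-\int\varphi\ln\varphi$ for the entropy of a density $\varphi$.

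For such a density on $\mathbb R^j$ we have

$$
H\le j-\ln\sup\varphi . \tag{7}
$$

This inequality is known (see Bobkov and Madiman 2011), and we recall its proof. Let $\varphi(\xi_0)>0$ and $0<\lambda<1$. Integrate $\varphi(\lambda\xi+(1-\lambda)\xi_0)\ge\varphi(\xi)^\lambda\varphi(\xi_0)^{1-\lambda}$ over $\xi$ and apply Jensen's inequality. This gives

$$
\lambda^{-j}\ge\varphi(\xi_0)^{1-\lambda}\int\varphi^{\lambda}\ge\exp\big((1-\lambda)(\ln\varphi(\xi_0)+H)\big).
$$

Take logarithms, divide by $1-\lambda$ and let $\lambda\to1$ to obtain (7).

Call a nonempty set $\mathcal J$ *concentrated* if $\sup\varphi_{\mathcal J}>8^{|\mathcal J|}$. Since $\ln8>2$, such a set has $H(X_{\mathcal J})\le-|\mathcal J|$. Let $\mathcal K(C)$ be the union of a maximal family of disjoint concentrated sets. Every other coordinate takes values in $(0,1)$ and has entropy at most zero. Subadditivity of entropy gives

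$$
\ln\operatorname{vol}C=H(X)\le-|\mathcal K(C)|.
$$

By maximality, a set $\mathcal J$ disjoint from $\mathcal K(C)$ is not concentrated. Integrating $\varphi_{\mathcal J}$ over $(0,\tau]^{\mathcal J}$ proves the volume bound. □

PROOF OF THEOREM 2. Suppose that the capacities add up to at most $n-2$ along every path of the tree of cells. Give tests capacity zero, and let $\rho(C)$ be the capacity of the step at an inner cell $C$. By Claim 3 and $Q>2$, the cell $C$ has fewer than $Q^{\rho(C)+1}$ children.

In any finite rooted tree, the number of leaves is at most the largest product of the numbers of children along a path. Hence there are at most $Q^{n-2+q}\le4^{nq}$ leaf cells.

Call a cell *large* if its volume is at least $\exp(-2nq)$. The list of a large cell has at most $2nq$ members.

Choose $a$ uniformly in the cube. Almost surely it is generic and lies in a chain of cells $C_0\supseteq C_1\supseteq\dots\supseteq C_\ell$ from the root to a leaf. We bound the probabilities of four events.

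(i) *The leaf $C_\ell$ is not large.* This has probability at most $4^{nq}\exp(-2nq)<1/8$.

(ii) *Some member of $\mathcal B(a)$ is not low.* This has probability at most $1/4$, by Claim 1.

(iii) *Some member of $\mathcal B(a)\setminus\mathcal K(C_\ell)$ is low.* By (6), this collection is fixed once the leaf is given. Apply Claim 4 to each of its members and sum over the leaves. The probability is at most $8n\tau=256n^2/2^n<1/8$.

(iv) *For some $i<\ell$, the cell $C_{i+1}$ is large and $\mathcal K(C_{i+1})\setminus\mathcal K(C_i)$ has more than $\rho(C_i)$ low members.* Fix an inner cell $C$ and put $\rho=\rho(C)$. Consider all sets $\mathcal J$ of size $\rho+1$ that are contained in $\mathcal K(C')\setminus\mathcal K(C)$ for some large child $C'$. There are at most $Q^{\rho+1}(2nq)^{\rho+1}$ of them. Apply Claim 4 to these sets *in the parent cell $C$*. The points of $C$ at which one of them is entirely low have volume at most

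$$
(Q\cdot2nq\cdot8\tau)^{\rho+1}\operatorname{vol}C=\Big(\frac1{4q}\Big)^{\rho+1}\operatorname{vol}C\le\frac{\operatorname{vol}C}{4q}.
$$

Cells of equal depth are disjoint, and inner cells occur at no more than $q$ depths. So (iv) has probability at most $1/4$.

There is therefore a point $a$ for which none of the four events occurs. All cells of its chain are large, since the last one is. All $n-1$ members of $\mathcal B(a)$ are low and belong to $\mathcal K(C_\ell)$. The list $\mathcal K(C_0)$ is empty because $\operatorname{vol}C_0=1$. Thus each member of $\mathcal B(a)$ belongs to $\mathcal K(C_{i+1})\setminus\mathcal K(C_i)$ for some $i$. As (iv) does not occur,

$$
n-1\le\sum_{i<\ell}\rho(C_i)\le n-2,
$$

a contradiction. □

**COROLLARY.** *The bounds (1) hold for $n\ge33$ and $1\le k\le n-1$. In particular, for $n\ge72$, every scheme without tests whose programs have one new variable and at most $2^n+3n$ rows solves at least $n-1$ programs on some game.*

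PROOF. Let $r=\lceil(n-1)/k\rceil$. Then $\lceil(n-1)/r\rceil\le k$, so Theorem 1 gives the upper bound.

For the lower bound, apply Theorem 2 with $q=n$. In some run, at most $k$ integer capacities add up to at least $n-1$. One of them is at least $r$, and that program has at least $Q^r=(2^{n-11}/n^4)^r$ rows.

Finally, $k=n-2$ gives $r=2$, and $(2^{n-11}/n^4)^2>2^n+3n$ for $n\ge72$. □

If polynomially many tests are allowed, the same argument gives (1) with $n^4$ replaced by another polynomial.

## 5. An example of a merged program

Take $N=\{1,2,3\}$ and the zero-normalized game with $v(N)=9$, $v(12)=5$, $v(13)=3$ and $v(23)=1$. For an imputation $x$, let $M_i(x)$ be the larger of the excesses of $\{i\}$ and $N\setminus\{i\}$. Then

$$
M_1=|x_1-4|-4,\qquad M_2=|x_2-3|-3,\qquad M_3=|x_3-2|-2 .
$$

With $r=1$, the first program minimizes $\max_iM_i$. Its optimal set is the segment $x_3=2$, $2\le x_2\le4$, and a second program has to be solved.

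With $r=2$, an ordered pair of proper nonempty coalitions is free unless the two are equal or complementary. Program (3) has $24$ rows containing $t$, whereas there are $720$ orderings of the six coalitions. It minimizes

$$
\Phi=\max_{i\ne j}\,(\omega M_i+M_j).
$$

We have $\Phi\ge\omega M_3+M_2\ge-2\omega-3$, and equality forces $x_3=2$ and $x_2=3$. At $x=(4,3,2)$ we find $(M_1,M_2,M_3)=(-4,-3,-2)$, so equality does hold. One program gives $\mathrm{Nu}(v)=(4,3,2)$.

## 6. Final comments

*Several new variables.* Suppose that all programs have at most $2^{n+o(n)}$ rows and that runs have $2^{o(n)}$ steps. By Theorem 2, some run introduces at least $(1-o(1))n$ new variables in total, however they are divided among the programs. So the $n-1$ new columns of the prolonged simplex algorithm are asymptotically the least possible among such schemes.

The number of programs, however, does depend on the restriction $s=1$. In (3) with $p=2$, call two coalitions outside the span of $\mathcal B$ equivalent if their indicator vectors are parallel modulo that span. Two such coalitions form a free sequence exactly when they are inequivalent. Label the classes by distinct binary words of length $n$. For each position $j$ at which both digits occur, introduce variables $u_{j0},u_{j1}$ and, for $\beta\in\{0,1\}$, the rows

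$$
u_{j\beta}\ge E_S(x)\quad(\text{the label of }S\text{ has digit }\beta\text{ at }j),\qquad t\ge\omega u_{j\beta}+u_{j,1-\beta}.
$$

The least $t$ allowed by these rows is again $\Phi(x)$. Hence $\lceil(n-1)/2\rceil$ programs with $O(n2^n)$ rows suffice if each may have $2n+1$ new variables. We do not know the exact trade-off for $s>1$.

*Scope of the lower bound.* Theorem 2 counts programs, and it does not bound pivots or running time. The schemes of §3 likewise save programs, with no claim that they save time. The theorem places no condition on how a program is solved, so starting from the previous tableau is allowed. It does not cover auxiliary programs that violate (a), or methods that design the next program from the particular optimal vertex returned by a solver. Claim 3 does not apply to such methods, and we leave open whether they can do better.
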